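# Approximation Algorithms for Non-rectangular $L_1$ Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give polynomial-time approximation algorithms for robust Markov decision processes (MDPs) whose $L_1$ ambiguity budgets are coupled across states. The coupling may be any down-closed polyhedron, and the discount factor is part of the input. Our main algorithm is a homotopy method for problems with nonnegative rewards and a *fail state*: an absorbing zero-reward state that, for weighted norms, carries the smallest weight. It computes a stationary policy whose worst-case loss against the nominal optimum is within a factor $e/(e-1)+\epsilon$ of the best that any history-dependent policy achieves. Alternatively, it matches the optimal robust return of an ambiguity set enlarged by the factor $\lceil\ln(1/\epsilon)\rceil+1$, up to $\epsilon$ times the nominal optimum. For this class of couplings, neither $e/(e-1)$ nor $\ln(1/\epsilon)$ can be improved unless P = NP. Without a fail state, and for plain $L_1$ norms, a finite-memory policy attains a weaker guarantee that is still independent of the numbers of states and actions. Attaining such a guarantee with a stationary policy is NP-hard.

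## 1. Introduction

A robust Markov decision process (RMDP) asks for a policy that performs well under every transition kernel in an *ambiguity set*. Almost all efficient algorithms need this set to be *rectangular*, so that nature's choice in one state places no limit on its choices elsewhere (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013). Rectangularity makes dynamic programming possible. It also forces the policy to prepare for a model that is wrong in every state at once.

Ho et al. (2018) compute Bellman updates in quasi-linear time when each state-action pair has its own $L_1$ budget. They also treat the less conservative case in which the actions of one state share a budget. Rectangular models are now well understood, in terms of both algorithms (Ho et al., 2021; 2026; Zhong & Ye, 2026) and complexity (Suilen & Pérez, 2026). The natural next step is to let *states* share a budget. Such a set arises, for example, when a limited number of recorded transitions are corrupted and we do not know which ones.

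The Bellman equation does not survive this step, and most of what is known about non-rectangular sets is negative. For general polytopes, evaluating a fixed policy is NP-hard (Wiesemann et al., 2013). Deciding whether some history-dependent policy meets a threshold is undecidable, although the value can be approximated in finite time (Suilen & Pérez, 2026).

The positive results change the model or restrict it. Mannor et al. (2012) let nature spend its budget adaptively along the trajectory, and Goyal & Grand-Clément (2023) assume independent factors. The gradient methods of Li et al. (2023) either have exponential runtime bounds or incur an error that grows with the distance from rectangularity. Closest to our setting, Kumar et al. (2025) write a non-rectangular $L_p$ ball as a union of rectangular sets. They evaluate policies when the radius is so small that nonnegativity constraints never bind.

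In this paper, we show that $L_1$ ambiguity remains approximately tractable under any down-closed polyhedral coupling and at any radius. We start from an observation of Ho et al. (2018): a state with the smallest value and the smallest weight is the only one to which nature needs to move probability. If one *fail state* plays this role for every policy, nature's problem reduces to deciding which probability mass to delete. Fail states are a common assumption for total variation ambiguity (Panaganti et al., 2022). Every episodic task with nonnegative rewards and a plain $L_1$ norm has one.

Our main contribution is a *homotopy* method for RMDPs with a fail state. It grows nature's budget in a number of steps that is independent of the problem size and the discount factor. Each step solves one ordinary MDP and one linear program (LP). The method approximates the smallest worst-case loss within $e/(e-1)+\epsilon$. It also yields a policy that is conservative by only a logarithmic factor in the radius, whereas the rectangular hull can be conservative by a factor linear in the number of states. We prove matching hardness results for the class of polyhedral couplings. To our knowledge, these are the first polynomial-time guarantees for policy optimization over such sets that do not degrade with the size of the MDP.

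Our second contribution removes the fail state for plain $L_1$ norms. A policy that remembers a single state achieves a radius factor that depends only on the horizon and the accuracy. A similar bound holds for likelihood regions. A given stationary policy can still be evaluated with a logarithmic radius factor, but finding a good one becomes NP-hard even with a polynomial factor.

Our homotopy is modeled on the continuous greedy method for submodular maximization (Calinescu et al., 2011; Bian et al., 2017). For a *fixed* Markov chain, the probability of interception is submodular, which gives the interdictor a $1-1/e$ approximation (Gutfraind et al., 2009). That argument does not cover policy optimization, because maximizing over policies destroys submodularity. The LP in each of our steps resembles the congestion relaxations for robust network flows (Bertsimas et al., 2013; 2016). Measuring conservatism by the enlargement of the uncertainty set follows Ben-Tal & Nemirovski (2002).

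Section 2 defines the model. Section 3 presents the homotopy method, and Section 4 treats RMDPs without a fail state. Section 5 gives the hardness results. All proofs are in Appendix A.

**Notation:** Inequalities, minima, and the positive part $[\cdot]_+$ apply to vectors componentwise. We write $e_j$ for the $j$-th unit vector and $\|x\|_{1,w}=\sum_i w_i|x_i|$.

## 2. Non-rectangular Ambiguity Sets

An RMDP has $S$ states, a finite action set $\mathscr A_s$ in each state $s$, rewards $r_{s,a}\in[0,1]$, an initial distribution $\alpha$, and a discount factor $\gamma\in(0,1)$. We let $H=1/(1-\gamma)$. Nature chooses one kernel $p$, which stays fixed and is not revealed. A policy $\pi$ may be randomized and history-dependent, and $\rho(\pi,p)\in[0,H]$ is its expected discounted return.

Given a nominal kernel $\bar p$ and weights $w_{s,a}>0$, the *deviation vector* of $p$ is
$$\xi(p)_{s,a}=\|p_{s,a}-\bar p_{s,a}\|_{1,w_{s,a}}.$$
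A *budget set* $\Xi$ is a nonempty polyhedron of nonnegative vectors that is down-closed: if $0\le\xi'\le\xi$ and $\xi\in\Xi$, then $\xi'\in\Xi$. It is given by linear inequalities, possibly with auxiliary variables. All data are rational. For $t>0$, we define
$$\mathscr P(t)=\{p:\ \xi(p)\in t\,\Xi\}.\tag{1}$$
The true ambiguity set is $\mathscr P(1)$. Enlarged sets serve only as benchmarks.

The constraints $\xi_{s,a}\le\kappa_{s,a}$ and $\sum_a\xi_{s,a}\le\kappa_s$ give the two rectangular models of Ho et al. (2018). The *shared budget* $\sum_{s,a}n_{s,a}\xi_{s,a}\le\kappa$ is not rectangular. With plain norms, it contains the uncorrupted empirical kernel when $\bar p_{s,a}$ is estimated from $n_{s,a}$ samples and at most $\kappa/2$ recorded successors are wrong. *Group budgets* $\sum_G\max_{(s,a)\in G}\xi_{s,a}\le\kappa$ describe pairs that fail together. Intersections of these sets are budget sets as well.

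We compare four quantities:
$$R_t(\pi)=\min_{p\in\mathscr P(t)}\rho(\pi,p),\qquad R_t^\star=\sup_\pi R_t(\pi),$$
$$U_t=\min_{p\in\mathscr P(t)}\max_\pi\rho(\pi,p),\qquad \bar\rho=\max_\pi\rho(\pi,\bar p).$$
They satisfy $R_t(\pi)\le R_t^\star\le U_t\le\bar\rho$. Our goal is to maximize $R_1(\pi)$, or equivalently to minimize the *loss* $\bar\rho-R_1(\pi)$. The benchmark $U_t$ is the return of a decision maker who is told the kernel in advance. Every guarantee against $U_t$ therefore also holds against $R_t^\star$.

**Example 1.** *Start uniformly in one of $N$ states. Each has a safe action, which pays a tiny positive reward and ends the episode. Each also has a risky action, which pays nothing and leads to a state that pays 1 and ends the episode. Let $w=\mathbf 1$ and $\sum_{s,a}\xi_{s,a}\le2$. The rectangular hull allows nature to block every risky action, so its optimal policy is safe everywhere and has a robust return near 0. The risky policy has $R_t\ge\gamma(1-t/N)$. The hull is thus conservative by a radius factor of order $N$.*

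**Example 2.** *Keep the budget of Example 1, but use a single initial state with $N$ risky actions. Every deterministic policy is nominally optimal and has $R_1=0$, while the uniform policy has $R_t\ge\gamma(1-t/N)$. Blocking $N-1$ actions leaves $\max_\pi\rho(\pi,p)$ unchanged, and blocking the last one reduces it to 0. Nature's gain against an optimizing opponent therefore does not have diminishing returns.*

## 3. Homotopy for RMDPs with a Fail State

Throughout this section, we make the following assumption.

**Assumption 1.** *There is a state $\bot$ that is absorbing under $\bar p$ and has zero rewards. The weights satisfy $w_{s,a,\bot}\le w_{s,a,i}$ for all $s,a,i$.*

We drop the coordinate $\bot$ from all vectors indexed by states. A *subkernel* is an array $P$ with $0\le P\le\bar p$. We identify it with the kernel that sends all missing mass to $\bot$. The deviation vector of this kernel is $c(\bar p-P)$, where
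$$c(\delta)_{s,a}=\sum_i(w_{s,a,i}+w_{s,a,\bot})\,\delta_{s,a,i}$$
and $c(\delta)_{\bot,a}=0$. Let $u^P$ be the optimal value function of the ordinary MDP with kernel $P$.

The homotopy starts at $P=\bar p$ and deletes mass in small steps. At each step, the decision maker and nature play a linearized game with the strategy sets
$$X(P)=\Big\{x\ge0:\ \sum_a x_{i,a}\le\alpha_i+\gamma\sum_{s,a}x_{s,a}P_{s,a,i}\ \text{ for all } i\Big\},$$
$$D(P)=\{\delta:\ 0\le\delta\le P,\ c(\delta)\in\Xi\}.$$
The value of this game is
$$g(P)=\max_{x\in X(P)}\ \min_{\delta\in D(P)}\ \sum_{s,a}x_{s,a}\big(r_{s,a}-\gamma\,\delta_{s,a}^{\mathsf T}u^P\big).\tag{2}$$
Both strategy sets are nonempty polytopes. By the minimax theorem and LP duality,
$$
\begin{aligned}
g(P)=\min_{\delta\in D(P),\ z\ge0}\quad&\alpha^{\mathsf T}z\\
\text{subject to}\quad& z_s\ge r_{s,a}+\gamma P_{s,a}^{\mathsf T}z-\gamma\,\delta_{s,a}^{\mathsf T}u^P\quad\text{for all } s,a.
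\end{aligned}\tag{3}
$$
An optimal $x$ in (2) is part of an optimal dual solution of (3). The choices $x=0$ and $(\delta,z)=(0,u^P)$ show that $0\le g(P)\le\alpha^{\mathsf T}u^P$.

Two features of this game matter. First, nature receives the full budget $\Xi$ at every step, regardless of how much has already been deleted. Second, the flow constraints are inequalities, so the decision maker may write off trajectories that are too exposed. This second feature produces the constraint $z\ge0$ in (3).

For the budget $\sum_{s,a}\xi_{s,a}\le\kappa$, the inner problem in (2) is a continuous knapsack problem. Dualizing it gives
$$g(P)=\max_{x\in X(P),\,\lambda\ge0}\ r^{\mathsf T}x-\kappa\lambda-\sum_{s,a,i}P_{s,a,i}\big[\gamma\,x_{s,a}u^P_i-\lambda(w_{s,a,i}+w_{s,a,\bot})\big]_+ .$$
In words, a policy is penalized for routing too much value through any single transition.

For $x\in X(P)$, let $\pi^x$ be the stationary policy with $\pi^x(a|s)\propto x_{s,a}$. It is arbitrary in states without flow. The first lemma shows that the linearized game is a safe approximation of the original RMDP, wherever we linearize.

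**Lemma 1.** *Let $P$ be any subkernel, and let $x$ be optimal in (2). Then $R_1(\pi^x)\ge g(P)$.*

The proof, in Appendix A.1, charges each deletion at the value $u^P$, which is at least the value actually lost. The second lemma shows that nature's solution is a descent direction against all policies simultaneously.

**Lemma 2.** *Let $(\delta,z)$ be feasible in (3), and let $\eta\in(0,1]$. Then*
$$u^{P-\eta\delta}\le\frac{u^P+\eta z}{1+\eta}.$$

The proof is in Appendix A.2. Because $z\ge0$, the right-hand side is at least $u^P/(1+\eta)$ in every state. The linearization therefore stays accurate up to the factor $1+\eta$, even when $H$ is exponentially large.

Together, the lemmas give a dichotomy. If $g(P)$ is large, we have found a good robust policy. If it is small, nature can make progress against every policy. Algorithm 1 repeats this argument.

> **Algorithm 1:** Homotopy method for coupled budgets.
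>
> **Input:** radius factor $t$, number of steps $K\ge t$, tolerance $\epsilon$.
>
> 1. Set $P_0\leftarrow\bar p$, $\eta\leftarrow t/K$, and $\beta\leftarrow1/\lceil KSH^2/\epsilon\rceil$.
> 2. For $k=0,\dots,K-1$:
>    - Compute $u^{P_k}$.
>    - Solve (2) and (3) at $P_k$ to obtain $x_k$, $\delta_k$, and $g_k=g(P_k)$.
>    - Round the entries of $\eta\delta_k$ down to multiples of $\beta$, and subtract the result from $P_k$ to obtain $P_{k+1}$.
> 3. Let $k$ maximize $g_k$. **Return** $\hat\pi=\pi^{x_k}$, $\hat g=g_k$, and $\hat p=P_K$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\theta=(1+t/K)^{-K}$. Algorithm 1 returns a stationary policy $\hat\pi$, a number $\hat g\ge0$, and a kernel $\hat p\in\mathscr P(t)$ such that*
$$R_1(\hat\pi)\ge\hat g\qquad\text{and}\qquad U_t\le\max_\pi\rho(\pi,\hat p)\le\theta\bar\rho+(1-\theta)\hat g+\epsilon.$$
*Its runtime is polynomial in the input size, $K$, and $\log(1/\epsilon)$.*

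The proof is in Appendix A.3. The output certifies its own quality: $\hat g$ bounds the robust return of $\hat\pi$ from below, and $\hat p$ bounds the benchmark from above.

### 3.1. Guarantees and Complexity

As $K$ grows, $\theta$ tends to $e^{-t}$. Two choices of $t$ are of particular interest.

**Corollary 1.** *Suppose that Assumption 1 holds, and let $\epsilon\in(0,1)$.*

*(a) With $O(1/\epsilon)$ steps, Algorithm 1 finds a stationary policy with*
$$\bar\rho-R_1(\hat\pi)\le\Big(\frac e{e-1}+\epsilon\Big)(\bar\rho-U_1)\le\Big(\frac e{e-1}+\epsilon\Big)(\bar\rho-R_1^\star).$$

*(b) Let $t=\lceil\ln(1/\epsilon)\rceil+1$. With $t^2$ steps, Algorithm 1 finds a stationary policy with*
$$R_1(\hat\pi)\ge U_t-\epsilon\bar\rho\ge R_t^\star-\epsilon\bar\rho.$$

*In both cases, each step takes time polynomial in the input size and $\log(1/\epsilon)$.*

The corollary, proved in Appendix A.4, also has structural consequences. By part (a), unlimited memory and advance knowledge of the kernel together reduce the loss of the best stationary policy by a factor of at most $e/(e-1)\approx1.58$. In part (b), the $s,a$-rectangular set with radii $\xi(\hat p)$ lies inside $\mathscr P(t)$ and contains $\hat p$. Its optimal robust return is thus between $R^\star_t$ and $R_1^\star+\epsilon\bar\rho$. Under Assumption 1, a single rectangular set therefore captures the value of the non-rectangular problem up to a logarithmic factor in the radius.

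## 4. Restarts and Bisection for General RMDPs

We now drop Assumption 1 and take $w=\mathbf 1$. The state that receives the moved mass then depends on the policy. Nature can even create a bad state, by redirecting transitions so that they return to it. We handle this with a level $m\in[0,H]$ that stands in for the value of the worst state. Replacing the rewards by
$$r^m=r-(1-\gamma)m$$
lowers every return by exactly $m$.

### 4.1. Policy Optimization

A *plan* for an initial distribution $\nu$ is a pair of flows $x,y\ge0$ with
$$\sum_a(x_{i,a}+y_{i,a})=\nu_i+\gamma\sum_{s,a}x_{s,a}\bar p_{s,a,i}\quad\text{for all } i.\tag{4}$$
The flow $x_{s,a}$ takes action $a$ and continues with the same plan. The flow $y_{s,a}$ takes action $a$ and then abandons the plan. With $\Xi^\circ=\{\xi\in\Xi:\xi\le2\}$, the value of the best plan is
$$G_\nu(m)=\max_{(x,y)}\ \min_{\xi\in\Xi^\circ}\ (x+y)^{\mathsf T}r^m-\tfrac{\gamma H}{2}\,x^{\mathsf T}\xi.\tag{5}$$
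By the minimax theorem and LP duality, $G_\nu(m)$ is also the minimum of $\nu^{\mathsf T}z$ over all $\xi\in\Xi^\circ$ and $z\in\mathbb R^S$ with
$$z_s\ge r^m_{s,a}+\gamma\big[\bar p_{s,a}^{\mathsf T}z-\tfrac H2\xi_{s,a}\big]_+\quad\text{for all } s,a.\tag{6}$$

> **Algorithm 2:** Restart policy.
>
> 1. For each state $j$, minimize $m$ subject to (6), $\xi\in\Xi^\circ$, and $z_j\le0$. Let $m$ be the smallest of these $S$ optimal values.
> 2. For each $\nu\in\{\alpha,e_1,\dots,e_S\}$, compute an optimal plan in (5).
> 3. **Return** the following policy, which begins with the plan for $\alpha$.
>    - In state $s$, draw $(a,\text{continue})$ or $(a,\text{restart})$ with probabilities proportional to $x_{s,a}$ and $y_{s,a}$ of the current plan. If $s$ has no flow, take any action and restart.
>    - After a restart, observe the next state $j$ and switch to the plan for $e_j$.

The policy only needs to remember the state in which it last restarted.

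**Theorem 2.** *Let $w=\mathbf 1$. Algorithm 2 solves $2S+1$ LPs of polynomial size and returns a policy $\hat\pi$ with $S+1$ memory states such that*
$$R_1(\hat\pi)\ge U_t-2H^2/t\qquad\text{for every } t>0.$$
*In particular, $R_1(\hat\pi)\ge R_t^\star-\epsilon H$ for $t=2H/\epsilon$.*

The proof is in Appendix A.5. It treats a deviation during a plan as a total loss, and it shows that a restart is worth at least $m$. The dual solutions then yield a kernel under which no policy does much better. The same argument extends to likelihood regions, as shown in Appendix A.6.

**Corollary 2.** *Replace $\xi(p)_{s,a}$ in (1) by $\mathrm{KL}(\bar p_{s,a}\,\|\,p_{s,a})$. For rational $\epsilon\in(0,1/3]$, one can compute in polynomial time a policy with $S+1$ memory states such that $R_1(\hat\pi)\ge U_t-3\epsilon H$ for $t=\frac{H^2}{4\epsilon^2}\ln\frac H\epsilon$.*

### 4.2. Policy Evaluation

For a fixed stationary policy, a logarithmic radius factor is possible without a fail state. We run the homotopy at level $m$ to test whether nature can push the value of some state down to $m$, and we bisect on $m$. A second homotopy then uses that state in place of $\bot$.

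**Theorem 3.** *Let $w=\mathbf 1$, let $\pi$ be a rational stationary policy, and let $\epsilon\in(0,1)$ and $t=2\lceil\log_2(8H/\epsilon)\rceil$. One can compute a kernel $\hat p\in\mathscr P(t)$ with*
$$R_t(\pi)\le\rho(\pi,\hat p)\le R_1(\pi)+\epsilon H$$
*in time polynomial in the input size and $\log(1/\epsilon)$.*

The algorithm and its proof are in Appendix A.7.

## 5. Hardness Results

The trade-off $e^{-t}$ in Theorem 1 is optimal for every fixed $t$. This holds even for algorithms that only output a policy and only compete with $R_t^\star$.

**Theorem 4.** *Fix a rational $\gamma\in(0,1)$, a number $t>0$, and $\theta<e^{-t}$. Suppose that a polynomial-time algorithm returns a stationary policy with*
$$R_1(\hat\pi)\ge R_t^\star-\theta\bar\rho$$
*on all instances with discount factor $\gamma$, plain $L_1$ norms, a fail state, and a polyhedral budget set. Then P = NP.*

The proof, in Appendix A.8, uses group budgets. It follows that the radius factor in Corollary 1(b) cannot be reduced below $\ln(1/\epsilon)$.

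The constant in Corollary 1(a) is optimal too. A loss ratio $C\in[1,e/(e-1))$ would give
$$R_1^\star-R_1(\hat\pi)\le(1-1/C)\big(\bar\rho-R_1(\hat\pi)\big)\le(1-1/C)\bar\rho,$$
and $1-1/C<1/e$.

The next theorem shows that Corollary 1(b) needs its fail state and that Theorem 2 needs its memory, unless P = NP.

**Theorem 5.** *Consider instances with $\gamma=1/2$, plain $L_1$ norms, and the single budget $\sum_{s,a}\xi_{s,a}\le8$, without Assumption 1. For $t=S^{1/4}$, it is NP-hard to find a stationary policy with*
$$R_1(\hat\pi)\ge\max_{\pi\ \mathrm{stationary}}R_t(\pi)-1/64.$$

The proof is in Appendix A.9. Nature can restart the process in a state of its choice, so one stationary policy must serve many initial states whose needs conflict.

## 6. Conclusion

With a fail state, coupling $L_1$ budgets across states costs a factor $e/(e-1)+\epsilon$ in the loss or a logarithmic factor in the radius. Both prices are essentially the best possible for polyhedral couplings, unless P = NP. Without a fail state, restart policies keep the radius factor independent of the size of the MDP for plain norms.

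Two questions remain open. Our tight lower bound uses group budgets, so a single shared budget might admit a better constant. We also do not know whether the factor $2H/\epsilon$ in Theorem 2 can be made logarithmic against the benchmark $R_t^\star$. Our results are theoretical, and we have not tested the algorithms numerically.

## A. Technical Results

We use two standard facts.

**(F1)** If $v_s\ge r_{s,a}+\gamma p_{s,a}^{\mathsf T}v$ for all $s,a$, then $v$ bounds the optimal value function under $p$ from above. This follows because the Bellman operator is a monotone contraction.

**(F2)** If $\|p_{s,a}-p'_{s,a}\|_1\le2b$ for all $s,a$, then $|\rho(\pi,p)-\rho(\pi,p')|\le bH^2$ for every policy $\pi$. To see this, couple the two trajectories. They first separate in transition $\tau$ with probability at most $b$, and this changes the return by at most $\gamma^{\tau+1}H$.

For nonnegative action weights $\sigma(a|s)$ and an array $Q$, we write $Q^\sigma_{s,i}=\sum_a\sigma(a|s)Q_{s,a,i}$ and $r^\sigma_s=\sum_a\sigma(a|s)r_{s,a}$.

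### A.1. Proof of Lemma 1

*Proof.* Fix $p\in\mathscr P(1)$. On the states other than $\bot$, let
$$\delta=\min\{[\bar p-p]_+,\,P\},\qquad Q=P-\delta.\tag{7}$$
Each entry of $Q$ is either 0 or at most the corresponding entry of $\bar p-[\bar p-p]_+\le p$. Hence $0\le Q\le\min\{P,p\}$.

In each row, $p$ adds as much mass to $\bar p$ as it removes. Every unit added costs at least $w_{s,a,\bot}$, so
$$\xi(p)_{s,a}\ge\sum_iw_{s,a,i}\delta_{s,a,i}+w_{s,a,\bot}\sum_i\delta_{s,a,i}=c(\delta)_{s,a}.$$
Since $\Xi$ is down-closed, $\delta\in D(P)$.

Let $f_i=\alpha_i+\gamma\sum_{s,a}x_{s,a}P_{s,a,i}$ be the inflow of state $i$. Define $\sigma(a|s)=x_{s,a}/f_s$, with $\sigma(a|s)=0$ if $f_s=0$. Because $x\in X(P)$, we have $x_{s,a}=f_s\sigma(a|s)$ and $\sigma\le\pi^x$. The definition of $f$ then reads
$$f^{\mathsf T}(I-\gamma P^\sigma)=\alpha^{\mathsf T}.$$

Let $v=\sum_{\tau\ge0}(\gamma Q^\sigma)^\tau r^\sigma$. All terms are nonnegative, so the series can only grow if we replace $\sigma$ by $\pi^x$ and $Q$ by $p$ or by $P$. This gives $\rho(\pi^x,p)\ge\alpha^{\mathsf T}v$ and $v\le u^P$. Moreover, $(I-\gamma P^\sigma)v=r^\sigma-\gamma\delta^\sigma v$. Multiplying by $f^{\mathsf T}$ yields
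$$\alpha^{\mathsf T}v=\sum_{s,a}x_{s,a}\big(r_{s,a}-\gamma\delta_{s,a}^{\mathsf T}v\big)\ge\sum_{s,a}x_{s,a}\big(r_{s,a}-\gamma\delta_{s,a}^{\mathsf T}u^P\big)\ge g(P).\qquad\square$$

### A.2. Proof of Lemma 2

*Proof.* Write $u=u^P$ and $v=(u+\eta z)/(1+\eta)$. Since $\eta\le1$ and $\delta\le P$, the array $P-\eta\delta$ is a subkernel. Since $z\ge0$, we have $(1+\eta)\delta_{s,a}^{\mathsf T}v\ge\delta_{s,a}^{\mathsf T}u$. Therefore
$$
\begin{aligned}
(1+\eta)\big(r_{s,a}+\gamma(P_{s,a}-\eta\delta_{s,a})^{\mathsf T}v\big)
&\le\big(r_{s,a}+\gamma P_{s,a}^{\mathsf T}u\big)+\eta\big(r_{s,a}+\gamma P_{s,a}^{\mathsf T}z-\gamma\delta_{s,a}^{\mathsf T}u\big)\\
&\le u_s+\eta z_s=(1+\eta)v_s .
\end{aligned}
$$
The claim follows from (F1). $\square$

### A.3. Proof of Theorem 1

*Proof.* Lemma 1 gives $R_1(\hat\pi)\ge\hat g$. The map $c$ is linear and monotone, so
$$c(\bar p-P_K)\le t\cdot\frac1K\sum_kc(\delta_k).$$
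As $\Xi$ is convex and down-closed, $\hat p\in\mathscr P(t)$.

Let $V_k=\alpha^{\mathsf T}u^{P_k}$, so that $V_0=\bar\rho$ and $V_K=\max_\pi\rho(\pi,\hat p)$. Rounding moves at most $S\beta$ mass in each row. Lemma 2 and (F2) therefore give
$$V_{k+1}\le\frac{V_k+\eta g_k}{1+\eta}+S\beta H^2\le\hat g+\frac{V_k-\hat g}{1+\eta}+\frac\epsilon K.$$
By induction, $V_K\le\hat g+\theta(\bar\rho-\hat g)+\epsilon$.

Each $P_k$ differs from $\bar p$ by multiples of $\beta$, so its encoding length is bounded by one polynomial for all $k$. The vector $u^{P_k}$ solves an LP with data $P_k$, $r$, and $\gamma$. Hence (3) also has polynomial encoding length, and every step takes polynomial time. $\square$

### A.4. Proof of Corollary 1

*Proof.* From $\ln(1+\eta)\ge\eta-\eta^2/2$, we obtain $\theta\le\exp(-t+t^2/(2K))$.

(a) Let $L=\bar\rho-U_1$, and first compute $g_0=g(\bar p)$. If $g_0=\bar\rho$, the first policy has zero loss by Lemma 1. Otherwise, Lemma 2 with $\eta=1$ shows that $U_1\le(\bar\rho+g_0)/2$. That is, $0<\bar\rho-g_0\le2L$.

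Run Algorithm 1 with $t=1$, $K=\lceil4/\epsilon\rceil$, and tolerance $\epsilon(\bar\rho-g_0)/8\le\epsilon L/4$. The tolerance has polynomial encoding length. Theorem 1 gives
$$L\ge(1-\theta)(\bar\rho-\hat g)-\epsilon L/4.$$
Here $\theta\le1/2$ and $\theta\le1/e+1/(2K)$, so $1/(1-\theta)\le\min\{2,\ e/(e-1)+2/K\}$. Thus
$$\bar\rho-R_1(\hat\pi)\le\bar\rho-\hat g\le\frac{1+\epsilon/4}{1-\theta}\,L\le\Big(\frac e{e-1}+\epsilon\Big)L.$$

(b) The case $\bar\rho=0$ is trivial. Otherwise, take $K=t^2$ and tolerance $\epsilon\bar\rho/3$. Then $\theta\le e^{1/2-t}\le2\epsilon/3$. Since $\hat g\ge0$, Theorem 1 gives
$$U_t\le\max_\pi\rho(\pi,\hat p)\le\hat g+\epsilon\bar\rho\le R_1(\hat\pi)+\epsilon\bar\rho.\qquad\square$$

### A.5. Proof of Theorem 2

*Proof.* Summing (4) over all states gives
$$\mathbf 1^{\mathsf T}y+(1-\gamma)\mathbf 1^{\mathsf T}x=1.\tag{8}$$
The total flow of a plan thus lies in $[1,H]$, and $G_\nu$ is continuous and strictly decreasing. A plan with $x=0$ shows that $G_\nu(0)\ge0$, and $r^H\le0$ shows that $G_\nu(H)\le0$. By the dual form (6), the $j$-th LP in Step 1 computes the root of $G_{e_j}$. The chosen level therefore satisfies $m\in[0,H]$ and $G_{e_j}(m)\ge0$ for all $j$, with equality for some state $j^\circ$. We show that
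$$R_1(\hat\pi)\ \ge\ m+G_\alpha(m)\ \ge\ U_t-2H^2/t .$$

*First inequality.* Fix $p\in\mathscr P(1)$, and let $\xi=\xi(p)\in\Xi^\circ$. Let $W^\nu_s$ be the return of $\hat\pi$ under $p$ and the rewards $r^m$, starting in state $s$ with the plan for $\nu$. These numbers lie in an interval of length $H$, so
$$(p_{s,a}-\bar p_{s,a})^{\mathsf T}W^\nu\ge-\tfrac H2\xi_{s,a}.$$
Let $\omega=\min_jW^{e_j}_j$ be the worst value of a restart. For the plan $(x,y)$ of $\nu$, conditioning on the first step gives
$$\sum_a(x_{s,a}+y_{s,a})W_s^\nu\ge\sum_a\Big((x_{s,a}+y_{s,a})r^m_{s,a}+\gamma x_{s,a}\,p_{s,a}^{\mathsf T}W^\nu+\gamma y_{s,a}\,\omega\Big).$$
In states without flow, both sides are zero. Summing over $s$ and using (4), we obtain
$$\nu^{\mathsf T}W^\nu\ge(x+y)^{\mathsf T}r^m-\tfrac{\gamma H}2x^{\mathsf T}\xi+\gamma\omega\,\mathbf 1^{\mathsf T}y\ge G_\nu(m)+\gamma\omega\,\mathbf 1^{\mathsf T}y.\tag{9}$$
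Suppose that $\omega<0$, and apply (9) to $\nu=e_j$ for a state $j$ that attains $\omega$. Since $\mathbf 1^{\mathsf T}y\le1$ by (8), we get $\omega\ge\gamma\omega$, a contradiction. Hence $\omega\ge0$. Now (9) with $\nu=\alpha$ gives $\rho(\hat\pi,p)-m\ge G_\alpha(m)$.

*Second inequality.* Let $(z',\xi')$ and $(z'',\xi'')$ be optimal in the dual form (6) for $\nu=\alpha$ and $\nu=e_{j^\circ}$, respectively. Put $z=\min\{z',z''\}$ and $\xi=\xi'+\xi''\in2\Xi$. The right-hand side of (6) is nondecreasing in $z$ and nonincreasing in $\xi$, so $(z,\xi)$ satisfies (6). Moreover, $\alpha^{\mathsf T}z\le G_\alpha(m)$ and $z_{j^\circ}\le0$. Define
$$\phi_{s,a}=\min\{1,\ t\,\xi_{s,a}/4\},\qquad\hat p_{s,a}=(1-\phi_{s,a})\bar p_{s,a}+\phi_{s,a}e_{j^\circ}.\tag{10}$$
Then $\xi(\hat p)\le2\phi\in t\,\Xi$, so $\hat p\in\mathscr P(t)$. We claim that
$$\hat p_{s,a}^{\mathsf T}z\le(1-\phi_{s,a})\,\bar p_{s,a}^{\mathsf T}z\le\big[\bar p_{s,a}^{\mathsf T}z-\tfrac H2\xi_{s,a}\big]_++\frac{2H}t.$$
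The first step uses $z_{j^\circ}\le0$. The second is immediate if $\phi_{s,a}=1$ or $\bar p_{s,a}^{\mathsf T}z\le2H/t$. In the remaining case, $\phi_{s,a}\,\bar p_{s,a}^{\mathsf T}z\ge(t\xi_{s,a}/4)(2H/t)=H\xi_{s,a}/2$.

Together with (6), the claim gives $r^m_{s,a}+\gamma\hat p_{s,a}^{\mathsf T}z\le z_s+2H/t$. The vector $z+(m+2H^2/t)\mathbf 1$ therefore satisfies the hypothesis of (F1) for $\hat p$. Hence $U_t\le m+G_\alpha(m)+2H^2/t$. $\square$

### A.6. Proof of Corollary 2

*Proof.* Let $b=\epsilon/H$. Run Algorithm 2 for the plain $L_1$ model with budget set $\Xi/(4b)$, and let $B=m+G_\alpha(m)$.

By Pinsker's inequality, a row with divergence $d$ has $L_1$ deviation at most $\sqrt{2d}\le2b+d/(4b)$. Take any kernel in the likelihood region. Moving each of its rows towards $\bar p$ by an $L_1$ distance of at most $2b$ yields a kernel in the $L_1$ ambiguity set. By (F2) and Appendix A.5, the return of $\hat\pi$ under the original kernel is at least $B-\epsilon H$.

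Conversely, consider the kernel (10) for the radius factor $2/b$. No policy earns more than $B+\epsilon H$ under it, and $\phi\in\Xi/(4b^2)$. Replace $\phi$ by $(1-b)\phi$. By (F2), this changes every return by at most $\epsilon H$. By convexity, each new row has divergence at most
$$-\ln\big(1-(1-b)\phi_{s,a}\big)\le\phi_{s,a}\ln(1/b).$$
Hence $U_t\le B+2\epsilon H$ for $t=\ln(1/b)/(4b^2)$. $\square$

### A.7. Proof of Theorem 3

*Proof.* In this proof, subkernels $0\le P\le\bar p$ are defined on all states. We set $c(\delta)_{s,a}=2\sum_i\delta_{s,a,i}$ and define $D(P)$ as before. For $m\in[0,H]$, write $r^{m,\pi}=(r^m)^\pi$. Let $u^{P,m}\in[0,H]^S$ be the fixed point of the monotone contraction
$$u\mapsto[r^{m,\pi}+\gamma P^\pi u]_+ .$$
It is the least $u\ge0$ with $u\ge r^{m,\pi}+\gamma P^\pi u$. It can thus be computed by an LP, and it is nondecreasing in $P$.

Let $p^\star$ attain $R_1(\pi)$, and let $v^\star$ be the value function of $\pi$ under $p^\star$. Let $m^\star=\min_jv^\star_j$, attained at $j^\star$. The vector $h=v^\star-\min\{m,m^\star\}\mathbf 1$ satisfies
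$$h\ge0,\qquad h\ge r^{m,\pi}+\gamma(p^\star)^\pi h.$$

*The homotopy.* Let $K=\lceil\log_2(8H/\epsilon)\rceil$ and $\beta=1/\lceil16SH^2/\epsilon\rceil$. The procedure $\mathrm{Descend}(P,m,\nu)$ repeats the following step $K$ times. With $u=u^{P,m}$, solve
$$\min\big\{\nu^{\mathsf T}z:\ \delta\in D(P),\ z\ge0,\ z\ge r^{m,\pi}+\gamma P^\pi z-\gamma\delta^\pi u\big\}.\tag{11}$$
Then round $\delta$ down to multiples of $\beta$ and subtract it from $P$.

We first show that the optimal value of (11) is at most $\nu^{\mathsf T}h$. Take $\delta$ and $Q$ from (7) with $p=p^\star$, and take $z=\min\{u,h\}\ge0$. As in Appendix A.1, we have $\delta\in D(P)$ and $0\le Q\le\min\{P,p^\star\}$. Therefore
$$r^{m,\pi}+\gamma P^\pi z-\gamma\delta^\pi u\le r^{m,\pi}+\gamma Q^\pi z\le\min\{u,h\}=z,$$
so this pair is feasible.

For every feasible $(\delta,z)$, the calculation in Appendix A.2 with $\eta=1$ gives $u^{P-\delta,m}\le(u+z)/2$. Rounding changes the contraction by at most $S\beta H$ on $[0,H]^S$, and hence its fixed point by at most $S\beta H^2$. The final subkernel $P'$ thus satisfies
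$$\nu^{\mathsf T}u^{P',m}\le\nu^{\mathsf T}h+2^{-K}H+2S\beta H^2\le\nu^{\mathsf T}h+\epsilon/4.\tag{12}$$

*The bisection.* Accept a level $m$ if, for some state $j$, the call $\mathrm{Descend}(\bar p,m,e_j)$ returns a subkernel $P'$ with $u_j^{P',m}\le\epsilon/4$. Every $m\in[m^\star,H]$ is accepted, because then $h_{j^\star}=0$ in (12).

Bisect the interval $[0,H]$, keeping the upper end accepted and the lower end either rejected or equal to 0. The lower end never exceeds $m^\star$. After $\lceil\log_2(2/\epsilon)\rceil$ rounds, we therefore have an accepted level $m\le m^\star+\epsilon H/2$, together with its $j$ and $P'$.

*The kernel.* Let $P''=\mathrm{Descend}(P',m,\alpha)$ and $u=u^{P'',m}$. Since $P''\le P'$, we still have $u_j\le\epsilon/4$. Obtain $\hat p$ from $P''$ by sending all missing mass to $j$. It results from $2K$ steps, each with a cost in $\Xi$, so $\hat p\in\mathscr P(2K)$.

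We have $r^{m,\pi}+\gamma\hat p^\pi u\le u+u_j\mathbf 1$. The value function of $\pi$ under $\hat p$ is thus at most $u+(m+Hu_j)\mathbf 1$. By (12),
$$\rho(\pi,\hat p)\le R_1(\pi)+\big(m-\min\{m,m^\star\}\big)+\frac\epsilon4+\frac{\epsilon H}4\le R_1(\pi)+\epsilon H.$$
Encoding lengths remain polynomial for the same reason as in Appendix A.3. $\square$

### A.8. Proof of Theorem 4

We use the following form of the hardness of maximum coverage (Feige, 1998; see Feige et al., 2004, for general $t$).

**Fact.** *For all constants $t,\zeta>0$, a polynomial-time reduction maps a Boolean formula to a finite set $E$, subsets $E_1,\dots,E_n$, and an integer $k$ with the following properties. If the formula is satisfiable, then $k$ of the subsets cover $E$. Otherwise, any collection of at most $\lceil tk\rceil$ subsets leaves at least a fraction $e^{-t}-\zeta$ of $E$ uncovered.*

*Proof of Theorem 4.* Let $\zeta=(e^{-t}-\theta)/2$, and fix an integer $M>\max\{1,1/\zeta\}$.

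*The RMDP.* Given formulas $\psi_1,\dots,\psi_M$, apply the Fact to each. Pad the instances with empty subsets so that they share the same $n$. Each instance becomes a gadget with one path
$$(o,1)\to(o,2)\to\dots\to(o,n+1)\to\bot$$
for every element $o\in E$. These states have one action each. The states $(o,n+1)$ have reward 1, and all other rewards are 0. The initial state has $M$ actions, and action $l$ leads to $(o,1)$ for a uniformly random element $o$ of gadget $l$. Thus $\bar\rho=\gamma^{n+1}$.

Each gadget has its own auxiliary variables $y\ge0$ with $\sum_iy_i\le k$. We require $\xi_{(o,i)}\le2y_i$ whenever $o\in E_i$, and $\xi=0$ for all other state-action pairs. This defines a budget set.

If $\psi_l$ is satisfiable, let $y$ be the indicator vector of a cover. Nature can then divert every path of gadget $l$ to $\bot$ within $\mathscr P(1)$. It can do so in all such gadgets at once.

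If $\psi_l$ is unsatisfiable, consider any $p\in\mathscr P(t)$. Counting only trajectories that stay on their paths, action $l$ earns at least $\bar\rho\,F(y)$, where
$$F(y)=\frac1{|E|}\sum_{o\in E}\ \prod_{i:\,o\in E_i}(1-y_i)$$
for some $y\in[0,1]^n$ with $\sum_iy_i\le tk$. We round $y$ as in Ageev & Sviridenko (2004). The function $F$ is concave along each direction $e_i-e_{i'}$. We can therefore make all but one coordinate integral without increasing $F$ or changing $\sum_iy_i$. Rounding the last coordinate up does not increase $F$ either, and it leaves at most $\lceil tk\rceil$ ones. Hence $F(y)\ge e^{-t}-\zeta$.

Now suppose that $\psi_l$ is the only unsatisfiable formula. Then $R_t^\star\ge(e^{-t}-\zeta)\bar\rho$. We also have $R_1(\hat\pi)\le\hat\pi(l)\bar\rho$, where $\hat\pi(l)$ is the probability of the initial action $l$. The assumed guarantee forces
$$\hat\pi(l)\ge e^{-t}-\zeta-\theta=\zeta>1/M.\tag{13}$$

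*Deciding satisfiability.* We use the pruning technique for approximable sets (Beigel et al., 1995; Ogihara, 1995). Given formulas $\varphi_1,\dots,\varphi_M$, let $\psi_l=\bigvee_{i\ne l}\varphi_i$. Run the assumed algorithm on the RMDP above, and choose $l$ with $\hat\pi(l)\le1/M$. If $\varphi_l$ were the only satisfiable formula among the $\varphi_i$, then $\psi_l$ would be the only unsatisfiable one among the $\psi_i$. This contradicts (13). Deleting $\varphi_l$ therefore preserves whether some formula is satisfiable.

Start with a list that contains one input formula. For each variable in turn, replace every formula in the list by its two restrictions. Then delete formulas as above until fewer than $M$ remain. The list never has more than $2M$ members. At the end it contains only constants, and one of them is true exactly when the input is satisfiable. Hence P = NP. $\square$

### A.9. Proof of Theorem 5

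*Proof.* Take a 3-CNF formula with $n$ variables and $M$ clauses, and let $k=512^4(n+M+1)$. The RMDP has the following states.

- A *goal* state has $k$ identical self-loop actions.
- The initial state has one action, which leads to the goal.
- Each variable has a $k\times k$ grid of *cell* states, $k$ *row* states, and $k$ *column* states. A cell has $k$ copies of an action leading to its row state and $k$ copies of an action leading to its column state. Row and column states have one action, which leads to the goal.
- Each clause has a *test* state for every triple $(i_1,i_2,i_3)\in\{1,\dots,k\}^3$. The *line* of the $l$-th literal is row $i_l$ of its variable's grid if the literal is positive, and column $i_l$ otherwise. For each literal, the test has $k$ copies of an action leading to a uniformly random cell of its line.

Tests have reward 0, and all other states have reward 1. The return is thus 2 minus the expected discounted number of visits to tests. We have $S\le(n+M+1)k^3$, so $t=S^{1/4}\le k/512$.

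*A satisfying assignment yields a good policy.* Let the cells of true variables move to their column states, and let the cells of false variables move to their row states. Let each test select a true literal. Randomize uniformly over the copies of each chosen action.

Start this policy in a test, under $\bar p$. The cells of the selected line lead to $k$ distinct states. At every time, each state-action pair is therefore used with probability at most $1/k$, and no test is visited again.

Couple this trajectory with the one under any $p\in\mathscr P(t)$. They first separate in a given transition with probability at most $\frac1k\sum_{s,a}\xi(p)_{s,a}/2\le4t/k$. Starting from a test, the expected discounted number of visits to tests is thus at most
$$1+\frac{4t}k\sum_{\tau\ge0}\gamma^{\tau+1}H=1+\frac{8t}k.$$
From the initial state, the first test is reached at time 1 or later. Hence
$$R_t(\pi)\ge2-\frac12\Big(1+\frac{8t}k\Big)\ge\frac32-\frac1{128}.$$

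*A good policy yields a satisfying assignment.* Given a stationary policy, declare a variable true if its cells move to their row states with average probability below $1/2$. Suppose that this assignment violates a clause. By averaging, each positive literal of the clause has a row whose cells move to that row's state with average probability at least $1/2$. Likewise, each negative literal has such a column.

Consider the test for these three lines. Nature redirects the initial state and the three corresponding row or column states to this test, at a total cost of at most 8. The test is then visited at time 1, and again at time 4 with probability at least $1/2$. Hence
$$R_1(\pi)\le2-\frac12-\frac1{32}=\frac32-\frac1{32}.$$

If the formula is satisfiable, a policy with the stated guarantee has $R_1(\hat\pi)\ge3/2-3/128>3/2-1/32$. Its assignment therefore satisfies the formula, which can be checked in polynomial time. $\square$
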